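\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb}

\newtheorem{prop}{Proposition}
\newtheorem{lemma}[prop]{Lemma}
\newtheorem{thm}[prop]{Theorem}
\newenvironment{demo}{\par\noindent{\em Proof}.\ }{\hfill$\Box$\par\medskip}

\renewcommand{\P}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\U}{\mathfrak{U}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}

\title{Bounded Advertising at the Critical Horizon\\ of the Stochastic Goodwill Problem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}\noindent
The effect of a bound $m$ on the advertising rate is determined, up to constant factors, for the Nerlove--Arrow model with quadratic reward and cost, control-dependent noise and no additive noise. Suppose that the unbounded problem is well posed only up to a finite horizon $T_*>0$, and that the initial goodwill is positive. At $T_*$ the value is finite but not attained, and the bound costs an amount of exact order $m^{-2/7}(\log m)^{-3/14}$. At $T_*+\eps$ the value grows like $m^2$, with a coefficient of order $\eps^{9/2}|\log\eps|^{3/2}$ as $\eps\downarrow0$. For a product with zero initial goodwill and a budget on the expected quadratic cost, the loss has order $m^{-4/7}(\log m)^{-3/7}$ at every horizon. The exponents do not depend on the coefficients of the model.
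\bigskip\par
\noindent{\it Key Words:} optimal advertising, indefinite linear quadratic control, bounded controls, Bramson correction.
\end{abstract}

\section{Introduction}
A firm preparing the launch of a product cannot advertise at an arbitrarily high rate, although the explicit policies of linear quadratic models require it to do so. We ask how much of the value promised by such a model can be secured with a bounded rate.

The description of advertising as investment in a depreciating stock of goodwill is due to Nerlove and Arrow \cite{NA}. Stochastic versions for a new product were studied by Grosset and Viscolani \cite{GV} and by Marinelli \cite{Mar}. In section 4 of the latter paper, goodwill evolves according to
\begin{equation}\label{eq:x}
dx_t=(-\rho x_t+u_t)\,dt+(\sigma_1x_t+\sigma_2u_t)\,dw_t,\qquad x_0=x,
\end{equation}
and a risk-seeking firm chooses the advertising rate $u\geq0$ so as to maximize
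\begin{equation}\label{eq:obj}
\E\Big[\gamma_0e^{-cT}x_T^2-\int_0^Te^{-ct}u_t^2\,dt\Big].
\end{equation}
When $\sigma_2>0$, the solution of the associated Riccati equation may have a finite lifetime $T_*$. In that case Proposition 5 of \cite{Mar} gives, for $c=0$, the condition $T\leq T_*$ for the value to be finite, and a linear feedback is then presented as optimal whenever the problem is well posed. That feedback is an unbounded process. On the other hand, for a quadratic cost the general theorem of \cite{Mar} on nearly optimal strategies requires a bounded control set. Its budget problem is also posed with $0\leq u\leq m$.

We find how closely the two settings can be made to agree. Let $v$ be the value of (\ref{eq:obj}), let $v_m$ be the value under the constraint $u\leq m$, and let $x>0$. If $T<T_*$, then $v-v_m$ decays faster than every power of $m$. If $T=T_*$, no optimal strategy exists, so the endpoint has to be removed from the optimality statement of \cite{Mar}, and
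\[
v-v_m\asymp m^{-2/7}(\log m)^{-3/14}.
\]
Equivalently, every $\eps$-optimal strategy must use rates at least of order $\eps^{-7/2}|\log\eps|^{-3/4}$, and this order suffices. We also find the exact order of $\lim_m v_m/m^2$ just beyond $T_*$. The critical case arises without any tuning of parameters when a product with zero goodwill is advertised on a budget for the quadratic cost. There the Lagrange multiplier is always critical, and the bound costs an amount of order $m^{-4/7}(\log m)^{-3/7}$ at every horizon.

The theory of indefinite linear quadratic problems goes back to Chen, Li and Zhou \cite{CLZ} and Ait Rami, Moore and Zhou \cite{AMZ}. Hu and Zhou \cite{HZ} treated cone constraints, which, unlike a bound, preserve homogeneity. Sun, Li and Yong \cite{SLY} and Wang, Sun and Yong \cite{WSY} separated finiteness from solvability and built minimizing sequences by regularization; for recent work on degenerate problems see Zhang, Yang and Meng \cite{ZYM}. The sequences of \cite{SLY,WSY} come from linear feedbacks and do not respect a bound. Closest to our question is the preprint \cite{Int} on scalar problems with controls in an interval. Its Proposition 3.8 shows that the value function considered there differs from a quadratic by $O(x^n)$, for every $n$, as $x\downarrow0$ (see also Bai and Miao \cite[Proposition 4.3]{BM}). By scaling, this is the counterpart of our easy case $T<T_*$. To our knowledge, no rate for bounded controls at or just beyond the critical horizon was known.

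The logarithmic factors have the same origin as Bramson's correction \cite{Bra} to the position of the Fisher--KPP front, and we borrow two ideas from that subject. The lower bound on the loss uses a second moment estimate under a straight barrier, as in Roberts \cite{Rob}. The upper bound uses the Dirichlet heat equation in a logarithmically shifted frame, as in Hamel, Nolen, Roquejoffre and Ryzhik \cite{HNRR}. No result of those papers is needed. Travelling waves for a different Bellman equation with constrained controls appear in Ishimura and \v{S}ev\v{c}ovi\v{c} \cite{IS}.

Section 2 states the main theorem and expresses the loss of a strategy as a weighted distance from the linear feedback. The critical horizon is studied in section 3, longer horizons in section 4, and the budget problem in section 5. Some open questions close the paper.

\section{The quadratic goodwill problem with a bounded advertising rate}
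Throughout, $\rho,c,\sigma_1\geq0$ and $\sigma_2>0$, and $w$ is a real Brownian motion with respect to a filtration satisfying the usual conditions. Let $\U$ be the set of progressively measurable $u\geq0$ with $\E\int_0^Tu_t^2\,dt<\infty$, and let $\U_m=\{u\in\U:u\leq m\}$. The suprema of (\ref{eq:obj}) over $\U$ and $\U_m$ are denoted by $v(T,x)$ and $v_m(T,x)$. We write $A\lesssim B$ if $A\leq CB$ for a positive constant $C$, and $A\asymp B$ if $A\lesssim B\lesssim A$. Set
\[
\lambda=\rho+\frac c2,\quad \beta=\frac1{\sigma_2},\quad b=\beta+\sigma_1,\quad
\kappa=\sigma_1^2-2\lambda,\quad g_0=\frac{\kappa^-}{\kappa^-+b^2},
\]
where $\kappa^-=\max(-\kappa,0)$, and define
\[
T_*(g)=\int_g^1\frac{1-q}{q\,(\kappa(1-q)+b^2q)}\,dq,\qquad g_0<g<1.
\]
The denominator is a polynomial that is positive on $(g_0,1]$ and vanishes at $g_0$. Hence $T_*$ is a decreasing bijection of $(g_0,1)$ onto $(0,\infty)$. Its inverse $p$, extended by $p(0)=1$, solves the Riccati equation
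\begin{equation}\label{eq:ric}
\dot p+\kappa p+\frac{b^2p^2}{1-p}=0,\qquad t>0.
\end{equation}

\begin{thm}\label{thm:main}
Assume that $g:=\gamma_0\sigma_2^2\in(g_0,1)$ and $x>0$, and let $S=T_*(g)$.
\begin{itemize}
\item[(i)] If $T<S$, then $v(T,x)-v_m(T,x)=O(m^{-n})$ as $m\to\infty$, for every $n$.
\item[(ii)] One has $v(S,x)=x^2/\sigma_2^2$. This value is not attained, and
\[
v(S,x)-v_m(S,x)\asymp m^{-2/7}(\log m)^{-3/14}\qquad(m\to\infty).
\]
\item[(iii)] If $T>S$, then $m^{-2}v_m(T,x)$ converges as $m\to\infty$ to a number $\Lambda(T)\in(0,\infty)$ that does not depend on $x$, and
\[
\Lambda(S+\eps)\asymp\eps^{9/2}|\log\eps|^{3/2}\qquad(\eps\downarrow0).
\]
\end{itemize}
\end{thm}

The proof occupies this section and the next two. We first replace $x_t$ by $y_t=e^{-ct/2}x_t/\sigma_2$ and $u_t$ by $e^{-ct/2}u_t$, keeping the letter $u$. The problem becomes that of maximizing
\begin{equation}\label{eq:red}
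J(u)=\E\Big[gy_T^2-\int_0^Tu_t^2\,dt\Big],\qquad
dy=(-\lambda y+\beta u)\,dt+(\sigma_1y+u)\,dw.
\end{equation}
Let $V_m(T,y)$ be the supremum of $J$ over $\U_m$ when $y_0=y$. Then
\begin{equation}\label{eq:sandwich}
V_{me^{-cT/2}}(T,x/\sigma_2)\leq v_m(T,x)\leq V_m(T,x/\sigma_2),
\end{equation}
and $V_m(T,y)=m^2V_1(T,y/m)$ by linearity of the dynamics. It is therefore enough to study (\ref{eq:red}).

In the lemmas and propositions below, all constants, and the meaning of ``small $\eps$'', depend only on $\rho,c,\sigma_1,\sigma_2$ and on a compact subinterval of $(0,\infty)$ containing $S$. This uniformity will be used in section 5.

Define the following functions of time:
\[
\pi=1-p,\qquad k=\frac{bp}{\pi},\qquad a=\beta k-\lambda,\qquad \nu=\sigma_1+k.
\]
The feedback gain $k$ is positive and decreasing. In terms of the deviation $\delta_t=u_t-k(t)y_t$, the state equation reads
\begin{equation}\label{eq:dev}
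dy=y\,(a\,dt+\nu\,dw)+\delta\,(\beta\,dt+dw).
\end{equation}
For a control on $[0,S]$ we put
\[
L(u)=\E\int_0^S\pi(t)\delta_t^2\,dt,\qquad W_m(y)=\inf_{u\in\U_m}L(u)\quad(y_0=y).
\]

\begin{lemma}\label{lem:basic}
{\rm(a)} For $0<s\leq t\leq S$,
\[
\pi(t)\asymp\sqrt t,\qquad k(t)\asymp\nu(t)\asymp\frac1{\pi(t)},\qquad
\exp\int_s^t\nu^2\asymp\frac{\pi(t)}{\pi(s)}.
\]
In particular $a$, $1/\pi$ and $\pi k^2$ are integrable on $(0,S]$, $\nu^2$ is not, and $\pi k^2\gtrsim1$.

{\rm(b)} For a square integrable control of either sign, $0\leq s<S$ and deterministic $y_s$,
\[
\E\Big[gy_S^2-\int_s^Su_t^2\,dt\Big]=p(s)y_s^2-\E\int_s^S\pi\delta_t^2\,dt.
\]
In particular $V_m(S,y)=y^2-W_m(y)$.

{\rm(c)} If $u\in\U$ and $L(u)=0$, then $y_0=0$ and $u=0$ almost everywhere.
\end{lemma}
\begin{demo}
By (\ref{eq:ric}), $(\pi^2)'=2p(\kappa\pi+b^2p)$, which is continuous and positive on $[0,\infty)$. This gives the first two estimates. Moreover $\dot\pi/\pi=k^2+\kappa k/b$, so that $\nu^2-\dot\pi/\pi=\sigma_1^2+(2\sigma_1-\kappa/b)k$ is integrable. This gives the third.

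It\^o's formula shows that $\E y_t^2$ is absolutely continuous, with
\begin{equation}\label{eq:second}
\frac d{dt}\E y_t^2=\E[\kappa y_t^2+2bu_ty_t+u_t^2].
\end{equation}
Since $\dot p+\kappa p=-\pi k^2$ and $bp=\pi k$, it follows that $(p\,\E y^2)'-\E u^2=-\pi\,\E\delta^2$. As $p(S)=g$, integration proves (b).

If $L(u)=0$, then $\delta=0$ almost everywhere. By (\ref{eq:dev}) and (a), $\E y_t^2\lesssim\pi(t)\E y_S^2\to0$ as $t\to0$, so $y_0=0$. Then $\E u_t=k(t)\,y_0\exp\int_0^ta=0$ for almost every $t$, and $u\geq0$ gives (c).
\end{demo}

Part (i) of the theorem is now immediate. Place the problem on $[s,S]$, with $s=S-T>0$, and let $Z>0$ solve (\ref{eq:dev}) with $\delta=0$. By (b), $kZ$ is optimal in $\U$. For large $m$, use this control until the first time $\theta$ at which $Z=m/k(s)$, and use zero afterwards. The resulting control is in $\U_m$, and by (b) it loses at most a constant times $m^2\P(\theta<S)$. Since $\sup_tZ_t$ has moments of all orders, this is $O(m^{-n})$ for every $n$.

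\section{The cost of the bound at the critical horizon}
Let $y_0=1$ and, for $R\geq2$, set
\[
m_R=e^{7R/2}R^{-3/4}.
\]
We shall prove that a bound of order $m_R$ corresponds to a loss of order $e^{-R}$. Both halves of the proof use, for a suitable $t_0>0$, the clock and the Brownian motion
\begin{equation}\label{eq:clock}
r=\int_{t_0}^t\nu^2,\qquad B_r=\int_{t_0}^t\nu\,dw.
\end{equation}
Processes will be indexed by $t$ or by $r$ as convenient. Both halves also use the function
\[
G(s,z)=s^{-3/2}z\,e^{-z^2/(2s)},\qquad\text{for which}\quad G_s=\tfrac12G_{zz},\quad G(s,0)=0.
\]

The following heuristic, which plays no role in the proofs, explains the exponent. If the clock runs for a time $R$, then $\pi\asymp e^{r-R}$, and the linear feedback produces a goodwill of order $e^{B_r-r/2}$. Interrupting the feedback for one unit of clock time costs about $\pi y^2\asymp e^{2B_r-R}$. The event $B_r\approx\mu r$ has probability about $e^{-\mu^2r/2}$. A total loss of $e^{-R}$ thus pays for interruptions along a line of slope $\mu>0$ only if $\mu\geq4$, and goodwill must be allowed to reach $e^{4R-R/2}$.

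\begin{prop}\label{prop:lower}
There is a constant $K_0>0$ such that $L(u)\gtrsim e^{-R}$ for all $R\geq2$ and all progressively measurable $u$, of either sign, with $|u|\leq K_0m_R$.
\end{prop}
\begin{demo}
Let $|u|\leq m$ and $L=L(u)$. The argument has three steps. We show that a small loss forces the state to keep its mean while rarely exceeding a multiple of $m$. We then construct a test martingale, and finally use it to compare these two facts.

\smallskip\noindent\textsc{Step 1:}
Put $\bar m=m/k(S)$. Since $k$ is decreasing, $|\delta_t|\geq k(t)(y_t-\bar m)^+$. As $\pi k^2\gtrsim1$, there is $t_1\in[S/2,S]$ with
\begin{equation}\label{eq:tail}
\E\big[((y_{t_1}-\bar m)^+)^2\big]\lesssim L.
\end{equation}
By (\ref{eq:dev}), $(\E y)'=a\,\E y+\beta\,\E\delta$. The function $a$ is integrable, and $\E\int_0^S|\delta|\leq(L\int_0^S\pi^{-1})^{1/2}$. Therefore
\begin{equation}\label{eq:mean}
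\E y_t\geq C^{-1}-C\sqrt L,\qquad 0\leq t\leq S.
\end{equation}
Choose $t_0>0$ with $\int_{t_0}^{t_1}\nu^2=R$, and let $Z$ solve $dZ=Z(a\,dt+\nu\,dw)$, $Z_{t_0}=1$. By Lemma \ref{lem:basic}(a), in the clock (\ref{eq:clock}),
\begin{equation}\label{eq:sizes}
\pi\asymp e^{r-R},\qquad Z\asymp e^{B_r-r/2},\qquad 0\leq r\leq R.
\end{equation}

\smallskip\noindent\textsc{Step 2:}
Define
\[
\mu=4-\frac{3\log R}{4R}\in[3,4],\qquad \zeta_r=1+\mu r-B_r,\qquad D_r=e^{\mu B_r-\mu^2r/2},
\]
and let $\theta$ be the first zero of $\zeta$ (infinite if there is none). Set
\[
Y_r=D_r\,G(R+1-r,\zeta_r)\ind_{\{r<\theta\}},\qquad
N_r=D_r\,(\mu G-G_z)(R+1-r,\zeta_r)\ind_{\{r<\theta\}}.
\]
Then $Y\geq0$, $Y_0\asymp R^{-3/2}$, and It\^o's formula gives $dY=N\,dB$. We claim that $f(r)=\E[e^{-2B_r}(Y_r^2+N_r^2)]$ satisfies
\begin{equation}\label{eq:f}
f(R)+\int_0^Rf(r)\,dr\lesssim R^{-3}.
\end{equation}

Under $d\tilde\P=D_R\,d\P$, the process $\zeta$ is a Brownian motion started at $1$. By reflection, the density of $\zeta_r$ on $\{r<\theta\}$ is a Gaussian density of variance $r$ multiplied by $1-e^{-2z/r}$. Hence
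\begin{equation}\label{eq:killed}
\tilde\P(\zeta_r\in dz,\ r<\theta)\leq r^{-3/2}z\,dz.
\end{equation}
For $z\geq0$ we have $G(s,z)+|G_z(s,z)|\leq s^{-3/2}(1+z)$. On $\{r<\theta\}$, since $(\log R)^2/R$ is bounded,
\[
e^{-2B_r}D_r=\exp\big((\mu-2)(1-\zeta_r)-\tfrac12\mu(4-\mu)r\big)\lesssim e^{-\zeta_r}R^{-3r/(2R)}.
\]
Changing measure, and using (\ref{eq:killed}) when $r\geq1$, we get
\begin{align*}
f(r)&\lesssim(R+1-r)^{-3}R^{-3r/(2R)}\,\tilde\E\big[(1+\zeta_r)^2e^{-\zeta_r};\,r<\theta\big]\\
&\lesssim(R+1-r)^{-3}R^{-3r/(2R)}(1+r)^{-3/2}.
\end{align*}
For $r\leq R/2$ this gives $f(r)\lesssim R^{-3}(1+r)^{-3/2}$. For $r\geq R/2$ we use the inequality $R^{1-r/R}\leq R+1-r$, valid on $[0,R]$ by convexity, and obtain $f(r)\lesssim R^{-3}(R+1-r)^{-3/2}$. This proves (\ref{eq:f}).

Let $\Xi=Y_R/Z_{t_1}\geq0$. By (\ref{eq:sizes}) and (\ref{eq:f}), $\E\Xi^2\lesssim e^RR^{-3}$. Since $e^{R/2-B_R}=e^{\zeta_R-1}/m_R$, (\ref{eq:killed}) also gives
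\[
\E\Xi\lesssim m_R^{-1}\,\tilde\E\big[e^{\zeta_R}G(1,\zeta_R);\,R<\theta\big]\lesssim m_R^{-1}R^{-3/2}.
\]

\smallskip\noindent\textsc{Step 3:}
From (\ref{eq:dev}) one computes $d(y/Z)=Z^{-1}\delta\,((\beta-\nu)\,dt+dw)$. All processes involved have bounded moments of every order on $[t_0,t_1]$, so integration by parts yields
\[
Y_0\,\E y_{t_0}=\E[\Xi y_{t_1}]-\E\int_{t_0}^{t_1}Z^{-1}\delta\,\big((\beta-\nu)Y+\nu N\big)\,dt.
\]
By (\ref{eq:tail}) and the two moment bounds on $\Xi$,
\[
\E[\Xi y_{t_1}]\leq\bar m\,\E\Xi+\E[\Xi(y_{t_1}-\bar m)^+]\lesssim R^{-3/2}\Big(\frac m{m_R}+\sqrt{e^RL}\Big).
\]
For the integral, note that $|\beta-\nu|\lesssim\nu$, $\nu^2dt=dr$ and $\pi^{-1}Z^{-2}\asymp e^{R-2B_r}$. By the Cauchy--Schwarz inequality, its expectation is bounded in absolute value by a constant times
\[
\sqrt L\,\Big(e^R\int_0^Rf(r)\,dr\Big)^{1/2}\lesssim R^{-3/2}\sqrt{e^RL}.
\]
Dividing by $Y_0$ and using (\ref{eq:mean}), we find $1\lesssim m/m_R+\sqrt{e^RL}$. The assertion follows if $m/m_R$ is below a suitable constant.
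\end{demo}

\begin{prop}\label{prop:upper}
For every $R\geq2$ there is $u\in\U$ with $u\lesssim m_R$ and $L(u)\lesssim e^{-R}$.
\end{prop}
\begin{demo}
We first describe a strategy that follows the linear feedback but pauses at a moving barrier. We then bound its loss by the cost of the pauses, and estimate that cost with a supermartingale.

\smallskip\noindent\textsc{Step 1:}
Choose $t_0$ with $\int_{t_0}^S\nu^2=R-1$, use the clock (\ref{eq:clock}), and write $s=R-r\in[1,R]$. Then $\pi\asymp e^{-s}$ and $k\asymp e^s$. Given an adapted process $\chi$ with values in $\{0,1\}$, set
\[
X_r=\exp\int_0^r\chi\,(dB-\tfrac12dr),\qquad
\zeta_r=1+\frac72r+\frac34\log\frac sR-\log X_r.
\]
We define $\chi$ recursively. At $r=0$, and each time $\zeta$ returns to the level $1$, a pause begins: $\chi=0$ for one unit of clock time, or until the end. Outside the pauses $\chi=1$. There are at most $R$ pauses, so the definition is legitimate. During a pause $\zeta$ increases at rate $\frac72-\frac3{4s}\in[\frac{11}4,\frac72]$. Thus $\zeta\geq1$ at all times, and $\zeta\leq9/2$ during pauses.

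Put $\chi=0$ and $X=1$ before $t_0$, and define
\[
Z_t=X\exp\int_0^t\chi a\asymp X,\qquad u=\chi kZ.
\]
The inequality $\zeta\geq1$ means that $X_r\leq m_Re^{-7s/2}s^{3/4}$. Hence $0\leq u\lesssim m_R$.

\smallskip\noindent\textsc{Step 2:}
Since $dZ=\chi Z(a\,dt+\nu\,dw)$, the difference $\Delta=y-Z$ starts from zero and satisfies
\[
d\Delta=\big(\Delta+(1-\chi)Z\big)(-\lambda\,dt+\sigma_1\,dw).
\]
By Gronwall's lemma, $\sup_t\E\Delta_t^2\lesssim\E\int_0^S(1-\chi)Z^2\,dt$. Now $\delta=-k(\Delta+(1-\chi)Z)$, and $\pi k^2$ is integrable and bounded away from zero. Therefore
\begin{equation}\label{eq:pauses}
L(u)\lesssim\E\int_0^S(1-\chi)\pi k^2Z^2\,dt
\lesssim e^{-R}\Big(1+\E\int_0^{R-1}(1-\chi)e^rX_r^2\,dr\Big).
\end{equation}
The term $1$ accounts for $\int_0^{t_0}\pi k^2\asymp\pi(t_0)\asymp e^{-R}$.

\smallskip\noindent\textsc{Step 3:}
For $s\geq1$ and $z\geq1$ let
\[
\hat s=s+2\sqrt s,\qquad H(s,z)=e^{-4/\sqrt s}\,G(\hat s,z),\qquad q=z/\hat s.
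\]
Differentiation gives
\[
\frac{H_z}H=\frac1z-q,\qquad \frac{H_{zz}}{2H}=\frac{q^2}2-\frac3{2\hat s},\qquad
\frac{H_s}H=2s^{-3/2}+(1+s^{-1/2})\frac{H_{zz}}{2H}.
\]
As $\hat s\geq3$, we have $H_z/H\leq1$ and $H_s/H\geq-1$. Minimizing over $q$, we also have
\begin{equation}\label{eq:super}
\frac1H\Big(H_s+\frac3{4s}H_z-\frac12H_{zz}\Big)
\geq\frac{1}{2s^{3/2}}+\frac{q^2}{2\sqrt s}-\frac{3q}{4s}
\geq\Big(\frac12-\frac9{32}\Big)s^{-3/2}>0.
\end{equation}
Consider the positive processes
\[
D_r=s^3e^{8r-4\zeta_r},\qquad \Phi_r=R^{-3/2}D_r\,H(s,\zeta_r),
\]
and note that $\Phi_0\leq1$. When $\chi=1$, we have $d\zeta=(4-\frac3{4s})\,dr-dB$ and $dD=4D\,dB$. The drift of $\Phi$ is then $-R^{-3/2}D\,(H_s+\frac3{4s}H_z-\frac12H_{zz})$, which is negative by (\ref{eq:super}). When $\chi=0$,
\[
\frac d{dr}\log\Phi=-6-\frac{H_s}H+\Big(\frac72-\frac3{4s}\Big)\frac{H_z}H\leq-6+1+\frac72\leq-1.
\]
Hence $\Phi_r+\int_0^r(1-\chi)\Phi$ is a nonnegative local supermartingale, and
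\[
\E\int_0^{R-1}(1-\chi)\Phi_r\,dr\leq1.
\]
During a pause $1\leq\zeta\leq9/2$, so $H\asymp s^{-3/2}$ and $\Phi_r\asymp e^{8r}(s/R)^{3/2}\asymp e^rX_r^2$. Together with (\ref{eq:pauses}), this gives $L(u)\lesssim e^{-R}$.
\end{demo}

If $m\asymp m_R$ and $m$ is large, then $R\asymp\log m$ and $e^{-R}=(m_RR^{3/4})^{-2/7}$. The two propositions therefore show that
\begin{equation}\label{eq:rate}
W_m(1)\asymp m^{-2/7}(\log m)^{-3/14}\qquad\text{for large }m.
\end{equation}
For $y>0$, scaling gives $W_m(y)=y^2W_{m/y}(1)$. Part (ii) of Theorem \ref{thm:main} now follows from (\ref{eq:sandwich}) and Lemma \ref{lem:basic}(b),(c).

For longer horizons we need the loss for every initial state. Define
\[
\omega(y)=y^{2/7}\big(\log(e/y)\big)^{-3/14}\quad(0<y\leq1),\qquad\omega(y)=1\quad\text{otherwise}.
\]
On $(0,1)$ one has $0<y\omega'(y)/\omega(y)\leq1/2$. So $\omega$ is nondecreasing on $(0,\infty)$, and $\omega(z\ell)\leq(1+z)\omega(\ell)$ for $z,\ell>0$. For small $\eps$ and $\ell>0$,
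\begin{equation}\label{eq:ell}
\omega(\ell)\asymp\sqrt\eps\quad\Longrightarrow\quad\ell\asymp\eps^{7/4}|\log\eps|^{3/4}.
\end{equation}
It will be convenient to write the state equation as
\begin{equation}\label{eq:tilt}
dy=-\lambda'y\,dt+(\sigma_1y+u)(dw+\beta\,dt),\qquad\lambda'=\lambda+\beta\sigma_1.
\end{equation}

\begin{lemma}\label{lem:profile}
One has $W_1(y)\asymp y^2\omega(y)$ for all real $y$.
\end{lemma}
\begin{demo}
The control $u=0$ shows that $W_m(y)\lesssim y^2$ for all $m$ and $y$. For $y>0$ the assertion follows from this, from (\ref{eq:rate}), and from the monotonicity of $W_m(1)$ in $m$.

Let $y<0$. Since $u\geq0$, we have $|\delta_t|\geq k(t)y_t^-$, and so $L(u)\gtrsim\int_0^S\E(y_t^-)^2\,dt$. By (\ref{eq:tilt}), $y_t\exp(\lambda't-\beta w_t-\beta^2t/2)$ is a martingale with mean $y$. The Cauchy--Schwarz inequality then gives $y^2\lesssim\E(y_t^-)^2$ for every $t\leq S$.
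\end{demo}

\section{Advertising beyond the critical horizon}
Up to the horizon $S$, a product with zero goodwill is worth nothing. Beyond $S$ the firm can make a profit from it, and we now measure that profit.

\begin{prop}\label{prop:beyond}
For small $\eps>0$ one has $V_1(S+\eps,0)\asymp\eps^{9/2}|\log\eps|^{3/2}$.
\end{prop}
\begin{demo}
The control set is compact, the coefficients are Lipschitz, and the reward and cost are continuous with polynomial growth. Under these conditions Bellman's principle \cite[Theorem 3.1.6]{Kry} gives
\[
V_1(S+\eps,0)=\sup_{u\in\U_1}\E\Big[V_1(S,y_\eps)-\int_0^\eps u_t^2\,dt\Big],\qquad y_0=0.
\]
By Lemma \ref{lem:basic}(b) and (\ref{eq:second}), this is
\[
V_1(S+\eps,0)=\sup_{u\in\U_1}\big(I(u)-\E W_1(y_\eps)\big),\qquad
I(u)=\E\int_0^\eps(\kappa y_t^2+2bu_ty_t)\,dt.
\]
We bound the supremum from above in the first step and from below in the second.

\smallskip\noindent\textsc{Step 1:}
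Let $A=\E\int_0^\eps u_t^2\,dt$ and $n=(\E y_\eps^2)^{1/2}$. By (\ref{eq:second}) and Gronwall's lemma, $\sup_{t\leq\eps}\E y_t^2\lesssim A$, hence $|I(u)|\lesssim\sqrt\eps A$. Since $n^2=A+I(u)$, we have $A\leq2n^2$ for small $\eps$. Also $\E y_\eps\leq\beta\,\E\int_0^\eps u_t\,dt\leq\beta\sqrt{\eps A}$. With Lemma \ref{lem:profile}, there is thus a constant $K$ such that
\[
I(u)\leq K\sqrt\eps\,n^2,\qquad \E y_\eps\leq K\sqrt\eps\,n,\qquad W_1(y)\geq K^{-1}y^2\omega(y).
\]
Put $\eta=2K\sqrt\eps$, assume $K\eta\leq1/2$, and define $\ell\in(0,1)$ by $\omega(\ell)=K\eta$. The function $\eta y^2-W_1(y)$ is at most $0$ for $y\geq\ell$, at most $\eta\ell y$ for $0\leq y\leq\ell$, and at most $-y^2/(2K)$ for $y<0$. In all three cases
\[
\eta y^2-W_1(y)\leq\eta\ell y+\tfrac12K\eta^2\ell^2.
\]
Taking expectations and then maximizing over $n$, we obtain
\[
I(u)-\E W_1(y_\eps)\leq-\tfrac12\eta n^2+\tfrac12\eta^2\ell n+\tfrac12K\eta^2\ell^2\lesssim\eps\ell^2.
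\]
By (\ref{eq:ell}), this is the required upper bound.

\smallskip\noindent\textsc{Step 2:}
Let $0<\alpha\leq1/2$ and $0<\ell\leq\sqrt\eps/2$. Set $X_t=(w_t+\beta t)/\sqrt\eps$, and let $\theta$ be the minimum of $\eps$ and the exit time of $X$ from $(-\alpha,1)$. Use the control
\[
u_t=\ell e^{-\lambda't}(\eps^{-1/2}-\sigma_1X_t)\ind_{\{t<\theta\}}.
\]
For small $\eps$ it lies between $\ell/(2\sqrt\eps)$ and $2\ell/\sqrt\eps\leq1$ before $\theta$. By (\ref{eq:tilt}), $y_t=\ell e^{-\lambda't}X_t$ for $t\leq\theta$. Afterwards $y_t=y_\theta\Gamma_t$, where
\[
\Gamma_t=\exp\big(\sigma_1(w_t-w_\theta)-(\lambda+\sigma_1^2/2)(t-\theta)\big)
\]
has bounded conditional moments given the past at $\theta$. We claim that
\begin{equation}\label{eq:exit}
\sup_{t\leq\eps}\E X_{t\wedge\theta}^2\lesssim\alpha,\qquad
\E\int_0^\theta X_t^-\,dt\lesssim\eps\alpha^2,\qquad
\E\int_0^\theta X_t^+\,dt\gtrsim\eps\alpha.
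\end{equation}
The law of the stopped process has density $\exp(\beta\sqrt\eps X_\theta-\beta^2\theta/2)\asymp1$ with respect to its law for $\beta=0$. So we may take $\beta=0$ to prove (\ref{eq:exit}). Then $\E X_{t\wedge\theta}^2\leq\E\theta/\eps\leq\alpha$, and $X^-\leq\alpha$ up to $\theta$, which gives the first two bounds. For the third, It\^o's formula and reflection give
\begin{align*}
\frac3\eps\,\E\int_0^\theta X_t^+\,dt=\E(X_\theta^+)^3
&\geq\P\big(X_\eps\geq1,\ \min_{t\leq\eps}X_t>-\alpha\big)\\
&=\P(1\leq X_\eps\leq1+2\alpha)\gtrsim\alpha.
\end{align*}

From (\ref{eq:exit}) we get $\sup_{t\leq\eps}\E y_t^2\lesssim\alpha\ell^2$, and then
\begin{equation}\label{eq:gain}
I(u)\geq\alpha\ell^2\big(C^{-1}\sqrt\eps-C\alpha\sqrt\eps-C\eps\big).
\end{equation}
If $y_\theta\leq0$, then $y_\eps^2\leq\alpha^2\ell^2\Gamma_\eps^2$. If $y_\theta>0$, then $\omega(y_\eps)\leq(1+\Gamma_\eps)\omega(\ell)$. Lemma \ref{lem:profile} therefore yields
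\begin{equation}\label{eq:pay}
\E W_1(y_\eps)\lesssim\alpha\ell^2\big(\alpha+\omega(\ell)\big).
\end{equation}
The constants in (\ref{eq:gain}) and (\ref{eq:pay}) do not depend on $\alpha$ or $\ell$. Choose $\alpha=\omega(\ell)$ equal to a sufficiently small constant times $\sqrt\eps$. By (\ref{eq:ell}), this choice is allowed for small $\eps$, and it gives
\[
I(u)-\E W_1(y_\eps)\gtrsim\eps\ell^2\asymp\eps^{9/2}|\log\eps|^{3/2}.
\]
\end{demo}

We can now finish the proof of Theorem \ref{thm:main}. One has $m^{-2}v_m(T,x)=v_1(T,x/m)$. The function $v_1(T,\cdot)$ is continuous, because $x_T$ is affine in $x$ with coefficients bounded in $L^2$ uniformly over $\U_1$. So the limit in (iii) exists and equals $\Lambda(T)=v_1(T,0)$. By (\ref{eq:sandwich}),
\[
e^{-cT}V_1(T,0)\leq\Lambda(T)\leq V_1(T,0).
\]
Proposition \ref{prop:beyond} gives the order of $\Lambda(S+\eps)$. Finally, $V_1(T,0)$ is nondecreasing in $T$, since the firm can wait at zero at no cost. Hence $\Lambda(T)>0$ for all $T>S$.

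\section{Launching a new product with a limited budget}
Let us now fix an arbitrary horizon $T>0$, take $x=0$ in (\ref{eq:x}), and impose a budget in expectation. This is done in section 3 of \cite{Mar} for linear reward and cost; here both are quadratic. For $M>0$ and $0<m\leq\infty$, with $\U_\infty=\U$, let
\[
Q_m=\sup\Big\{\E x_T^2:\ u\in\U_m,\ \E\int_0^Te^{-ct}u_t^2\,dt\leq M\Big\}.
\]

\begin{thm}\label{thm:budget}
Let $\rho,c,\sigma_1\geq0$, $\sigma_2,T,M>0$ and $x=0$. Then $Q_\infty=\sigma_2^2e^{cT}M/p(T)$. This supremum is not attained, and
\[
Q_\infty-Q_m\asymp m^{-4/7}(\log m)^{-3/7}\qquad(m\to\infty).
\]
\end{thm}
\begin{demo}
For the dynamics (\ref{eq:red}) with $y_0=0$, write $A(u)=\E\int_0^Tu_t^2\,dt$, and let $q_m$ be the supremum of $\E y_T^2$ over $u\in\U_m$ with $A(u)\leq M$. As in (\ref{eq:sandwich}), $\sigma_2^{-2}e^{-cT}Q_m$ lies between $q_{me^{-cT/2}}$ and $q_m$. It suffices to study $q_m$.

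The weight $g_*=p(T)$ has critical horizon $T$. By Lemma \ref{lem:basic}(b),
\begin{equation}\label{eq:gainbound}
g_*\E y_T^2=A(u)-L(u)\leq A(u).
\end{equation}
Thus $q_\infty\leq M/g_*$, and by Lemma \ref{lem:basic}(c) no feasible control achieves $M/g_*$. It remains to prove that $M/g_*-q_m$ has the stated order.

For small $\eps$, the weight $g_\eps=p(T-\eps)$ has critical horizon $T-\eps\in[T/2,T]$, and $g_\eps-g_*\asymp\eps$. Put $\psi(\eps)=\eps^{7/2}|\log\eps|^{3/2}$. Proposition \ref{prop:beyond} is uniform for such horizons, so by scaling
\begin{equation}\label{eq:lagr}
\sup_{u\in\U_m}\big(g_\eps\E y_T^2-A(u)\big)\asymp m^2\eps\,\psi(\eps).
\end{equation}
The upper bound in (\ref{eq:lagr}) gives $g_\eps q_m\leq M+Cm^2\eps\psi(\eps)$, and hence
\[
M/g_*-q_m\geq\eps\big(C^{-1}M-Cm^2\psi(\eps)\big).
\]
If $\eps$ is chosen so that $m^2\psi(\eps)/M$ is a small constant, then $M/g_*-q_m\gtrsim\eps$.

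Conversely, by (\ref{eq:lagr}) there is $u\in\U_m$ with $g_\eps\E y_T^2-A(u)\gtrsim m^2\eps\psi(\eps)$. By (\ref{eq:gainbound}) the left side is at most $(g_\eps/g_*-1)A(u)$, so $A(u)\gtrsim m^2\psi(\eps)$. Now choose $\eps$ so that $m^2\psi(\eps)/M$ is a large constant, which ensures $A(u)\geq M$. The control $(M/A(u))^{1/2}u$ is feasible. Since $y_T$ is linear in $u$, it yields $\E y_T^2\geq M/g_\eps$. Therefore $M/g_*-q_m\lesssim\eps$.

In both cases $\psi(\eps)\asymp m^{-2}$, that is, $\eps\asymp m^{-4/7}(\log m)^{-3/7}$.
\end{demo}

\noindent\textbf{Remarks.}
(i) If $\rho=c=\sigma_1=0$ and $\sigma_2=1$, then $T_*(g)=1/g-1+\log g$. Theorem \ref{thm:budget} then concerns the sharp inequality
\[
\E\Big(\int_0^Tu_t\,(dt+dw_t)\Big)^2\leq z\,\E\int_0^Tu_t^2\,dt,\qquad z-1-\log z=T,\quad z>1.
\]
It gives the exact order of the smallest deficit among integrands of unit norm with values in $[0,m]$.

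(ii) The proofs also cover the constraint $|u|\leq m$. Proposition \ref{prop:lower} allows both signs, so the rate in Theorem \ref{thm:main}(ii) is unchanged, and by symmetry $W_1(y)\asymp y^2\omega(|y|)$. In step 1 of Proposition \ref{prop:beyond} one then has $\eta y^2-W_1(y)\leq\eta\ell^2$. In step 2, (\ref{eq:pay}) improves to $\E W_1(y_\eps)\lesssim\alpha\ell^2\omega(\ell)$, so $\alpha$ may be a small constant while $\omega(\ell)$ remains a small multiple of $\sqrt\eps$. Both steps give $\sqrt\eps\,\ell^2\asymp\eps^4|\log\eps|^{3/2}$. The exponent $9/2$ thus becomes $4$. Taking $\psi(\eps)=\eps^3|\log\eps|^{3/2}$, the rate in Theorem \ref{thm:budget} becomes $m^{-2/3}(\log m)^{-1/2}$.

\section{Further problems}
Our estimates are sharp up to constant factors. We have not shown that the ratios in Theorems \ref{thm:main} and \ref{thm:budget} converge. The analogy with the Fisher--KPP equation suggests that they do, and that the limits are determined by a travelling wave of the Bellman equation in the variables $\log t$ and $\log x$.

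The exponents come from the fact that $\nu^2-\dot\pi/\pi$ is integrable. It would be interesting to know whether they persist for several products or advertising channels, where $\pi$ is a matrix that loses rank at the critical horizon. We also leave open the case of an additive background noise, for which the scaling used throughout is no longer available.

\end{document}
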